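# UNIMODALITY FOR PF-EIS: A SHORT PROOF BY MINIMIZING OVER CUBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a posterior formed from a Gaussian prior and a multimodal likelihood. Vaswani's unimodality theorem, on which the PF-EIS and PF-MT particle filters rest, bounds the prior variances so that this posterior has one mode. We prove it by minimizing the negative log posterior over a cube centered at the prior mean. One inequality then replaces the sign analysis of the published proof, and the same step gives existence and uniqueness of the mode. We take the negative log likelihood to be continuous, convex on a convex region, and to have partial derivatives outside that region. Examples show that the theorem fails if continuity is dropped or if points without derivatives are ignored. For continuously differentiable likelihoods, a separate argument covers regions of local convexity of any shape.

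**Index Terms:** particle filter, importance sampling, posterior unimodality, constrained minimization.

## 1. INTRODUCTION

A particle filter (PF) represents the posterior of a hidden state by weighted samples from an importance density. The PF of [3] samples from the state transition pdf (STP). The method of [4] also uses the observation likelihood (OL): it fits a Gaussian at the mode of the product of the two, and so needs that product to be unimodal. PF with Efficient Importance Sampling (PF-EIS) and PF with Mode Tracker (PF-MT) [1] need this only after conditioning on a few state coordinates. Theorem 1 of [1] says when it holds. The negative log OL should be convex in a region around the predicted state, and the remaining STP variances should pass a coordinatewise test outside that region.

The proof is deferred in [1] to an online note. The one we compare with, and the only published one we know of, is in the journal version [2]. It bounds the gradient of the log posterior away from zero outside the region, by cases on the signs and sizes of the partial derivatives. Convexity then leaves at most one mode. Existence is taken from the assertion that every pdf has a maximizer, which is not true in general (Sec. 4).

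We keep from [1, 2] the idea of using convexity inside the region and the variance test outside it. Our observation is that *the first order condition for a minimum over a cube centered at the prior mean directly contradicts the test.* So all large cubes have one and the same local minimizer, and this is the whole theorem. The argument uses no second derivatives, no gradient margin and no bound on the OL. Truncation to growing compact sets is itself a standard device for complementarity problems [5, 6], where coordinatewise sign conditions also appear.

**Organization:** Sec. 2 contains the theorem and its complete proof, followed by the variants stated in [1, 2]. Nonconvex regions, which [2] does not treat, are the subject of Sec. 3. Examples and a comparison of the proofs are in Sec. 4.

## 2. UNIMODALITY: THE CUBE ARGUMENT

Fix a time and a particle in the model of [1], and drop their indices. Given the sampled coordinates, the state is $\tilde C+B_rv$, where the residual $v\in\mathbb R^n$ has prior $\mathcal N(f,\mathrm{diag}\{\Delta_p\})$ with all $\Delta_p>0$. (Our $n,\Delta_p$ are $M-K,\Delta_{p+K}$ in [1].) The OL is proportional to $e^{-E}$. Hence the conditional posterior is $p^{**}\propto e^{-L}$, where

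$$L=F+D,\qquad F(v)\triangleq E(\tilde C+B_rv),\qquad D(v)\triangleq\sum_{p=1}^n\frac{(v_p-f_p)^2}{2\Delta_p}.\tag{1}$$

We call $p^{**}$ *unimodal* if $L$ has exactly one local minimizer.

Let $\mathcal R\subseteq\mathbb R^n$ contain $f$. Write $d_p\triangleq v_p-f_p$ and $g_p\triangleq\partial_pF(v)$. The test of [1] uses

$$\mathcal A_p\triangleq\{v\notin\mathcal R: d_pg_p<0\},\qquad \mathcal Z_p\triangleq\{v\notin\mathcal R: d_p=g_p=0\},$$

$$\mathcal G\triangleq\bigcap_{p=1}^n(\mathcal A_p\cup\mathcal Z_p),\qquad \gamma_p(v)\triangleq\begin{cases}|d_p|/|g_p|,&v\in\mathcal A_p,\\ 0,&v\in\mathcal Z_p.\end{cases}\tag{2}$$

In [1], $\mathcal R$ is the set $\mathcal R_{K,LC}$ of those $v$ for which $\tilde C+B_rv$ lies in a "contiguous region" where $E$ is convex. Two points in that statement have to be made precise.

* *The region.* We take it to be a convex set, as [2] does explicitly. Sec. 3 treats the reading in which it need not be convex.
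* *Regularity.* The stated hypothesis of [1] is that $E$ is twice differentiable almost everywhere, but (2) evaluates $g_p$ at every $v\notin\mathcal R$. We assume that these derivatives exist and that $F$ is continuous. Neither can simply be omitted (Examples 1 and 2). Remark 1 gives what remains true without them.

### 2.1. The Theorem and its Proof

In a cube centered at $f$, any coordinate can be moved toward $f_p$ without leaving the cube. At a local minimizer over the cube, a small move of this kind cannot lower $L$. This gives the following.

**Theorem 1 (Unimodality)** *Suppose that*

1. *$F$ is continuous, and its partial derivatives exist outside $\mathcal R$;*
2. *$\mathcal R$ is convex, and $F$ is convex on $\mathcal R$;*
3. *the variances satisfy*

$$\max_{p}\,\big(\gamma_p(v)-\Delta_p\big)>0\quad\text{for every } v\in\mathcal G.\tag{3}$$

*Then $L$ has exactly one local minimizer. It lies in $\mathcal R$ and is the global minimizer.*

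**Proof:** $L$ is continuous and strongly convex on the closed convex set $\overline{\mathcal R}$, so it attains its minimum over that set at a point $m$. Let $Q=f+[-r,r]^n$, $r>0$, be any cube containing $m$, and let $v$ be a local minimizer of $L$ restricted to $Q$. We claim that $v\in\mathcal R$ and $v=m$.

Suppose $v\notin\mathcal R$. If $d_p\ne0$, we can move $v_p$ toward $f_p$ within $Q$, so

$$0\ \ge\ d_p\,\partial_pL(v)\ =\ d_pg_p+d_p^2/\Delta_p.\tag{4}$$

This says that $v\in\mathcal A_p$ and $\gamma_p(v)\le\Delta_p$. If $d_p=0$, we can move $v_p$ both ways, so $g_p=\partial_pL(v)=0$. Then $v\in\mathcal Z_p$ and $\gamma_p(v)=0$. Thus $v$ lies in $\mathcal G$ and violates (3).

Hence $v\in\mathcal R$, and the segment from $v$ to $m$ lies in $Q\cap\overline{\mathcal R}$. If $v\neq m$, strict convexity gives $L<L(v)$ on the open segment, contradicting local minimality. This proves the claim.

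By compactness, $L$ has a minimizer over every large cube, and by the claim this is $m$. So $m$ is the global minimizer. Any local minimizer of $L$ lies in a large cube, and so it also equals $m$. ∎

Condition (4) of [1] requires the left side of (3) to have a positive infimum over $\mathcal G$, so it implies (3). So does the simpler test (8) of [1], namely $\max_p\Delta_p<\inf_{\mathcal G}\max_p\gamma_p$. We did not use second derivatives, strong convexity of $E$, maximality of the region, or the presence in it of a minimizer of $E$.

**Remark 1** *(a) Without continuity there is still at most one mode.* The argument at (4) puts every local minimizer in $\mathcal R$, where $L$ is strictly convex.

*(b) The theorem holds for every continuous $F$ satisfying conditions 2 and 3, provided kinks are included in the test.* Where $g_p$ does not exist and $d_p\ne0$, use the one-sided derivative from the side of $f_p$. This is all that (4) needs. If $g_p$ is still undefined, count $v$ in $\mathcal Z_p$. The proof is unchanged.

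### 2.2. Nonlinear Models, Margins and NonGaussian Priors

The proof never uses the form of $F$ in (1). It therefore also gives Corollary 1 of [1], where the state depends nonlinearly on $v$ and convexity is assumed directly in $v$.

The theorem of [2] allows a strongly log-concave STP and has a margin $\epsilon_0$. Its Gaussian case is the numerical test of [1, Sec. 2.2]. To obtain it, we replace cubes by sublevel sets of $D$.

**Corollary 1** *Assume conditions 1 and 2, with $F$ differentiable outside $\mathcal R$. Let $D$ be any differentiable strongly convex function, let $d_p\triangleq\partial_pD(v)$, and let $\epsilon_0>0$. In (2), take*

$$\mathcal Z_p\triangleq\{v\notin\mathcal R: d_pg_p\ge0,\ |g_p|<\epsilon_0\},\qquad \gamma_p\triangleq\begin{cases}|d_p|/(\epsilon_0+|g_p|)&\text{on }\mathcal A_p,\\ |d_p|/(\epsilon_0-|g_p|)&\text{on }\mathcal Z_p.\end{cases}$$

*If $\max_p\gamma_p>1$ throughout $\mathcal G$, the conclusion of Theorem 1 holds for $L=F+D$.*

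**Proof:** Use the sets $Q=\{D\le c\}$ with $c>D(m)$. They are compact and convex, they exhaust $\mathbb R^n$, and $\nabla D\neq0$ on their boundaries. At a local minimizer $v\notin\mathcal R$ of $L$ over $Q$, the Lagrange rule gives $\nabla F=-s\nabla D$ with $s\ge1$. If $d_p\ne0$, then $v\in\mathcal A_p$ and $\gamma_p<1$. If $d_p=0$, then $v\in\mathcal Z_p$ and $\gamma_p=0$. This contradicts the hypothesis, so $v\in\mathcal R$. The rest is as before. ∎

## 3. NONCONVEX REGIONS: CONTINUATION IN THE VARIANCE

A "contiguous region" could also mean a connected set on which the Hessian of $E$ is positive semidefinite. Then $\mathcal R$ need not contain the segment between two of its points, and neither the proof in [2] nor that of Sec. 2 applies. For continuously differentiable $F$, the conclusion still holds.

When $L$ is $C^2$ and tends to infinity at infinity, one could use the criterion of [7]: such a function has a unique stationary point if its Hessian is positive definite at all stationary points. We give a direct proof that needs neither assumption. It follows the mode as the prior is scaled. This is the classical continuation method, and locally convex solution paths are also studied in penalized regression [8]. The inequalities (6) below are the usual ones for resolvents of monotone maps [9].

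**Theorem 2 (Arbitrary region)** *In the setting of (1) and (2), suppose that*

1. *$F$ is continuously differentiable on $\mathbb R^n$;*
2. *$H\triangleq F+D/2$ is convex in some ball around each point of $\mathcal R$;*
3. *(3) holds.*

*Then $L$ has exactly one stationary point. It lies in $\mathcal R$ and is the global minimizer.*

Condition 2 holds if $F$ is convex near each point of $\mathcal R$. It also holds if $F$ is $C^2$ and $\nabla^2F\succeq0$ on $\mathcal R$.

**Proof:** First,

$$\nabla F(v)=-s\nabla D(v)\ \text{ with } s\ge1\quad\Longrightarrow\quad v\in\mathcal R.\tag{5}$$

Otherwise $v\in\mathcal G$ and each $\gamma_p(v)$ is $0$ or $\Delta_p/s$, contrary to (3).

Change coordinates to $x_p=(v_p-f_p)/\sqrt{2\Delta_p}$. This preserves (5) and gives $D=\|x\|^2$. For $\tau\in[0,1]$, let

$$\Phi_\tau\triangleq\tau H+\tfrac12\|x\|^2,\qquad S_\tau\triangleq\{x: x+\tau\nabla H(x)=0\}.$$

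Thus $S_\tau$ is the set of stationary points of $\Phi_\tau$, $\Phi_1=L$, and $S_0=\{0\}\subseteq\mathcal R$. For $\tau>0$, (5) with $s=(1+1/\tau)/2$ gives $S_\tau\subseteq\mathcal R$.

*Local step.* Let $x\in S_\tau$ and let $U$ be any sufficiently small closed ball centered at $x$. Every $\Phi_\sigma$, $\sigma\in[0,1]$, is strictly convex on $U$, so $S_\sigma\cap U$ has at most one point. The inequality $\Phi_\sigma(x)<\min_{\partial U}\Phi_\sigma$ holds for $\sigma=\tau$, and hence for $\sigma$ near $\tau$. For these $\sigma$, the minimizer $y$ of $\Phi_\sigma$ over $U$ is interior, so $y\in S_\sigma$.

Put $a=\|\nabla H(x)\|$ and $b=\|\nabla H(y)\|$, so that $\|x\|=\tau a$ and $\|y\|=\sigma b$. Convexity of $H$ and the Cauchy–Schwarz inequality give

$$0\le\langle\nabla H(x)-\nabla H(y),\,x-y\rangle\le-(a-b)(\tau a-\sigma b).$$

So $b>a$ and $\sigma b>\tau a$ cannot both hold. It follows that

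$$\|y\|\le\|x\|\ \text{ if }\sigma<\tau,\qquad \|\nabla H(y)\|\le\|\nabla H(x)\|\ \text{ if }\sigma>\tau.\tag{6}$$

*Uniqueness.* Fix $\rho>0$. Consider the triples $(\tau,x,x')$ in which $x,x'$ are distinct points of $S_\tau$ of norm at most $\rho$. They form a compact set, because the local step prevents $x$ and $x'$ from having a common limit. If this set is nonempty, choose a triple with least $\tau$. Then $\tau>0$. The local step in disjoint balls around $x$ and $x'$, together with (6), gives a triple with smaller $\tau$, a contradiction. Hence each $S_\tau$ has at most one point.

*Existence.* Let $a_0=\|\nabla H(0)\|$. Let $J$ be the set of $\tau$ for which some $x\in S_\tau$ has $\|\nabla H(x)\|\le a_0$. Such points satisfy $\|x\|\le a_0$, so $J$ is closed. It contains $0$, and by (6) it contains a right neighborhood of each of its points below $1$. Thus $J=[0,1]$, and every $S_\tau$ is a single point of norm at most $a_0$.

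Finally, let $x$ minimize $L$ over a ball $\{\|x\|\le r\}$ with $r>a_0$. The Lagrange rule gives $\nabla H(x)+(1+\mu)x=0$ with $\mu\ge0$, that is, $x\in S_{1/(1+\mu)}$. So $x$ is interior to the ball, and is therefore the point of $S_1$. Since $r$ is arbitrary, this point is the global minimizer. ∎

## 4. EXAMPLES AND DISCUSSION

The two examples show that differentiability almost everywhere cannot by itself replace condition 1 of Theorem 1.

**Example 1 (Kinks cannot be ignored)** Take $n=2$, $B_r=I$, $\tilde C=f=0$, $\Delta_1=\Delta_2=10$ and

$$E(v)=2|v_1-v_2|-\cos v_1-\cos v_2.$$

This function is Lipschitz, smooth off the diagonal, and strongly convex near its minimizer $0$. For $v_1>v_2$ we have $g_1>0>g_2$, so $v\in\mathcal G$ would require $v_1<0<v_2$, which is impossible. The case $v_1<v_2$ is symmetric. So if the diagonal is left out of the test, $\mathcal G$ is empty and the test is passed.

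However, $L=2|v_1-v_2|+\phi(v_1)+\phi(v_2)$ with $\phi(u)=u^2/20-\cos u$. Since $\phi'(3\pi/2)<0<\phi'(2\pi)$, $\phi$ has a local minimizer $u_0\in(3\pi/2,2\pi)$. Then $(0,0)$ and $\pm(u_0,u_0)$ are three modes.

**Example 2 (A jump can remove the mode)** Take $n=1$, $B_r=(0,1)^T$, $\tilde C=0$, $f=0$ and $\Delta_1=1$. Let $E(c)=(c_1+c_2-2)^2+(c_1-2)^2$ for $c_2\le1$, and $E(c)=0$ for $c_2>1$. Then $E$ is strongly convex on the half plane $c_2\le1$, which contains its minimizer $(2,0)$. Here $\mathcal R=(-\infty,1]$ and $\mathcal G$ is empty. But $L$ strictly decreases on $(-\infty,1]$, jumps down, and strictly increases on $(1,\infty)$. It has no local minimizer.

We end by comparing the proofs. The proof in [2] sets out to show that $\max_p|\partial_pL|>\epsilon_0$ everywhere outside $\mathcal R$. It first disposes of the points outside $\mathcal G$. On $\mathcal G$ it treats $\mathcal A_p$ and $\mathcal Z_p$ separately, each for both signs of $d_p$. In Sec. 2.1 only a minimizer is examined, and (4) supplies both its membership in $\mathcal A_p$ and the bound on $\gamma_p$.

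For existence, [2, Definition 2, item 5] appeals to integrability of the posterior. That is not enough: $\exp(x-y^2e^{2x^2})$ is smooth and integrable on $\mathbb R^2$, yet has no stationary point. The gap is easy to fill when the OL is bounded, but the theorem does not assume this. The cube argument needs no separate step, because (4) holds on the faces of the cube just as it does inside.
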